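\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bayesian inference for the drift of a multi-dimensional diffusion:\\ direct proofs from the normal equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solution of $dX_t=b(X_t)dt+dW_t$ in $\R^d$ is observed up to time $T$, and the periodic drift $b$ is given a truncated Gaussian wavelet prior. For this model Nickl and Ray proved posterior contraction rates in $L^2$ and in supremum norm and, when $d\le3$, Bernstein--von Mises and central limit theorems for $b$ and for the invariant measure. A short proof of all these results is given. One variance bound shows that the posterior precision is nearly diagonal in the basis of scaling functions, and the theorems are then read off from the normal equations. The hypotheses are weaker than the original ones. The limit theorems hold in every dimension, as does the near-optimal supremum norm rate.
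\end{abstract}

\tableofcontents

\section{Introduction}

Let $W$ be a Brownian motion in $\R^d$, let $b:\R^d\to\R^d$ be Lipschitz and one-periodic in each variable, and let $X$ solve
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+dW_t,\qquad X_0=x_0\in\R^d .
\end{equation}
The data are the path $X^T=(X_t:0\le t\le T)$. The unknowns are $b$ and the invariant density $\mu_b$ of $X$ modulo $\mathbb Z^d$. The process need not be reversible or stationary.

Nickl and Ray \cite{NR} determined the behaviour, as $T\to\infty$, of the posterior that arises from a Gaussian wavelet prior on $b$. Later work treats supremum norm adaptive estimation \cite{AS}, Bayesian inference for gradient drifts \cite{GR22,GR25} and stochastic reaction-diffusion equations \cite{AG}. An approach to semiparametric Bernstein--von Mises theorems by Stein's method is applied to white noise and density models in \cite{Ro}. We know of no second proof of the theorems of \cite{NR}.

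The proof in \cite{NR} has several stages. A testing theorem, small ball estimates and a restricted isometry inequality give an $L^2$-rate. The posterior is then localised, and its Laplace transform is expanded using chaining, elliptic estimates and a change of measure. This gives a supremum norm rate. A second localisation gives the Bernstein--von Mises theorem. The fact that the posterior is Gaussian serves there to pass from the posterior to its mean.

Here we begin with that fact. The posterior precision is $T$ times the sum of an empirical Gram matrix and a penalty. In the basis of scaling functions the Gram matrix is banded, and it is close to the diagonal matrix of values of the invariant density. A second moment bound is enough to show this. A Neumann series then inverts the precision in $L^2$ and $L^\infty$ at once. No tests, chaining, localisation or change of prior measure are needed, and the Poisson equation appears only in the results on $\mu_b$. We use no result from \cite{NR}. The outside tools are stochastic calculus, textbook facts on wavelets and function spaces, and Aronson's heat kernel bounds. Unlike the techniques of \cite{NR}, the argument is tied to conjugate priors.

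The ingredients have precedents. For $d=1$, Pokern, Stuart and van Zanten \cite{PSZ} obtained rates from the explicit posterior precision, using local time. Gaussian posteriors in regression are analysed directly in \cite{Bo,YG}. From the theory of series regression we take the second moment bound for Gram matrices \cite{Ne97}, the bound for the bias of a linear functional by a product of two approximation errors \cite{Ne94}, and the supremum norm stability of least squares projections onto local bases, due to Huang \cite{Hu} and Chen and Christensen \cite{CC}. The passage from finite-dimensional to functional limits follows Castillo and Nickl \cite{CN}. Freezing the invariant density on the support of a wavelet, and treating $\mu_b$ by linearisation, are both ideas used in \cite{NR}.

\section{Main results}

\subsection{Notation and function spaces}

We write $\|\cdot\|_p$ and $\ip\cdot\cdot$ for the $L^p$-norm and the $L^2$-inner product on the torus $\T^d$, and $\nu(f)=\int f\,d\nu$. The H\"older, Sobolev and Besov spaces on $\T^d$ are $C^s$, $H^s$ and $B^s_{pq}$. The same symbols are used for vector fields, on which scalar operators act coordinatewise. Constants in $\lesssim$ and $\simeq$ do not depend on $T$, which is always taken large.

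Let $(\Phi_{l,k})$ be a periodised tensor product Daubechies basis of $L^2(\T^d)$, of class $C^S$ and with $S$ vanishing moments. Level $l=-1$ consists of the constant function, and level $l\ge0$ has $O(2^{ld})$ elements. Let $V_J$ be the span of the levels $l\le J$, and put $N=\dim V_J\simeq2^{Jd}$. The orthogonal projections onto $V_J$ and onto level $l$ are $P_J$ and $\pi_l$. We use the following standard facts (\cite[Section 4.3]{GN}, \cite[Chapter 3]{ST}).

The space $V_J$ has an orthonormal basis of scaling functions $\varphi_1,\dots,\varphi_N$ with $\|\varphi_i\|_\infty\lesssim\sqrt N$. Each $\varphi_i$ is supported in a cube $I_i$ of side $O(2^{-J})$, and each cube meets a bounded number of the others. Hence $\|\varphi_i\|_1\lesssim N^{-1/2}$ and
\begin{equation}\label{local}
\sum_i|\varphi_i|\lesssim\sqrt N,\qquad
\|f\|_\infty\simeq\sqrt N\max_i|\ip f{\varphi_i}|\le\sqrt N\|f\|_2\quad(f\in V_J).
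\end{equation}
The operators $P_l$ and $\pi_l$ are uniformly bounded on $L^\infty$. For $p\in\{1,\infty\}$ and $0<t<S$,
\begin{equation}\label{jackson}
\|f-P_lf\|_p\lesssim2^{-lt}\|f\|_{B^t_{p\infty}},\qquad
\|f\|_{B^t_{1\infty}}\simeq\sup_l2^{l(t-d/2)}\sum_k|\ip f{\Phi_{l,k}}| .
\end{equation}
Finally $C^t\subset B^t_{\infty\infty}$, and
\begin{equation}\label{mult}
\|fg\|_{B^t_{p\infty}}\lesssim\|f\|_{B^t_{p\infty}}\|g\|_{C^s}\qquad(0<t\le s).
\end{equation}

For $\rho>d/2$ we have $B^\rho_{1\infty}\subset L^2$, so $L^2$ embeds in the dual space $(B^\rho_{1\infty})^*$. For laws on a normed space $F$, the bounded Lipschitz distance is $\beta_F(\tau,\tau')=\sup|\tau(H)-\tau'(H)|$, the supremum being over $H:F\to\R$ with $\|H\|_\infty+\mathrm{Lip}(H)\le1$. All laws below are carried by separable subspaces, on which $\beta_F$ metrises weak convergence.

\subsection{The diffusion, the prior and the posterior}

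The generator of \eqref{sde} is $L_b=\frac12\Delta+b\cdot\nabla$. We need the following classical facts, whose proof is recalled in the Appendix.

\begin{proposition}\label{ergodic}
Let $b\in C^s$ with $s\ge1$. Then $X$ modulo $\mathbb Z^d$ has a unique invariant probability measure. Its density $\mu_b$ is strictly positive, belongs to $C^s$, and satisfies $\mu_b(L_bu)=0$ for $u\in H^2$. There are $c,C>0$ such that, for all bounded measurable $f$ on $\T^d$ and all $t\ge0$,
\begin{equation}\label{mix}
\sup_x\big|E[f(X_t)\mid X_0=x]-\mu_b(f)\big|\le Ce^{-ct}\|f\|_\infty .
\end{equation}
\end{proposition}

The prior $\Pi=\Pi_T$ is that of \cite{NR}. It is the law on $V_J^d$ of
\[
b=\sum_{l\le J}\sum_k2^{-l(\alpha+d/2)}g_{l,k}\Phi_{l,k},\qquad g_{l,k}\ \text{i.i.d. } N(0,I_d),\qquad 2^J\simeq T^{1/(2a+d)} .
\]
By Girsanov's theorem, the posterior $\Pi(\cdot|X^T)$ has Lebesgue density on $V_J^d$ proportional to
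\begin{equation}\label{post}
\exp\Big(\int_0^Tb(X_t)\cdot dX_t-\frac12\int_0^T|b(X_t)|^2dt-\frac12\sum_{l\le J}2^{l(2\alpha+d)}\|\pi_lb\|_2^2\Big).
\end{equation}
This is a Gaussian density. Its mean $\hat b_T$ is therefore also its mode, the MAP or penalised least squares estimate.

The data are generated by a drift $b_0$, with law $P$, and we put $\mu=\mu_{b_0}$. \emph{Throughout we assume}
\begin{equation}\label{standing}
d\ge1,\qquad b_0\in C^s\ \text{with } s\ge1,\qquad a>d/2,\qquad0\le\alpha\le a .
\end{equation}
As in \cite{NR} the wavelets are taken sufficiently regular; $S>\max(a,d)$ is enough. Results of \cite{NR} are numbered as in its arXiv version.

\subsection{Contraction rates}

Put $\eps_T=T^{-(a\wedge s)/(2a+d)}$.

\begin{theorem}\label{thmL2}
We have $\|\hat b_T-b_0\|_2\le E^\Pi\big[\|b-b_0\|_2\,\big|\,X^T\big]=O_P(\eps_T)$.
\end{theorem}

\begin{theorem}\label{thmsup}
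If $\alpha<a$, then $\|\hat b_T-b_0\|_\infty\le E^\Pi\big[\|b-b_0\|_\infty\,\big|\,X^T\big]=O_P(\eps_T\sqrt{\log T})$.
\end{theorem}

By Markov's inequality, for every $M_T\to\infty$ the posterior probabilities of
\[
\{\|b-b_0\|_2\ge M_T\eps_T\}\qquad\text{and}\qquad\{\|b-b_0\|_\infty\ge M_T\eps_T\sqrt{\log T}\}
\]
tend to zero in $P$-probability, under the respective hypotheses. The norms of $L^2$ and $L^2(\mu)$ are equivalent, so this contains Theorems 1 and 2 and Corollary 1 of \cite{NR}. Indeed, those results all require $s>1$ and $a>\max(d-1,1/2)\ge d/2$, and the supremum norm results require $\alpha\le a-d/2$. The $L^2$-rate there is $\eps_T\log T$. The supremum norm rate there is at least $\eps_T(\log T)^{5/2}$, and for $a=s$, $d\ge5$ it is slower by a power of $T$.

\subsection{Bernstein--von Mises and central limit theorems for the drift}

Let $\W$ be the centred Gaussian process, indexed by vector fields in $L^2$, with $E\,\W(f)\W(g)=\ip f{g/\mu}$. For $\rho>d/2$ it induces a tight law $\mathcal N_{b_0}$ on $(B^\rho_{1\infty})^*$, which is constructed in Lemma \ref{subg}.

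\begin{theorem}\label{thmbvm}
Let $\alpha<a$ and $\rho>d/2$. Then, for $b\sim\Pi(\cdot|X^T)$,
\[
\beta_{(B^\rho_{1\infty})^*}\Big(\mathcal L\big(\sqrt T(b-\hat b_T)\,\big|\,X^T\big),\,\mathcal N_{b_0}\Big)\to^P0 .
\]
\end{theorem}

\begin{theorem}\label{thmclt}
Let $s\ge a>d$, $\alpha<a-d/4$ and $\rho>d/2$. Then
\[
\sqrt T(\hat b_T-b_0)\to^d\mathcal N_{b_0}\quad\text{in }(B^\rho_{1\infty})^* .
\]
\end{theorem}

Theorems 3 and 4 of \cite{NR} have the same conclusions. They assume $s\ge a>\max(3d/2-1,1)$ and $\alpha<a-d/2$, which imply our conditions because $\max(3d/2-1,1)\ge d$. They also assume $d\le3$, $b_0\in H^s$ and $s>a-1+d/2$, none of which is needed here. In particular, when $s>d$ the rate-optimal choice $a=s$ is allowed in every dimension.

\subsection{Inference on the invariant measure}\label{secinv}

Write $L=L_{b_0}$ and $\bar g=g-\mu(g)$. For $g\in L^2$ let $L^{-1}\bar g$ be the solution $u\in H^2$ of $Lu=\bar g$ with $\int u=0$ (Lemma \ref{poisson}). Let $\M$ be the centred Gaussian process with
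\[
E\,\M(g)\M(g')=\mu\big(\nabla L^{-1}\bar g\cdot\nabla L^{-1}\bar g'\big).
\]

\begin{theorem}\label{thminv}
Let $s\ge a>d$ and $\alpha<a-d/4$. If $d\ge2$, let $r>d/2-1$ and $F=(B^r_{1\infty}\cap L^2)^*$. If $d=1$, let $F=C(\T)$. Then $\M$ induces a tight law $\mathcal N_\mu$ on $F$, and
\[
\beta_F\Big(\mathcal L\big(\sqrt T(\mu_b-\mu_{\hat b_T})\,\big|\,X^T\big),\,\mathcal N_\mu\Big)\to^P0,\qquad
\sqrt T(\mu_{\hat b_T}-\mu)\to^d\mathcal N_\mu\quad\text{in }F.
\]
For $d=1$ the limiting random function has covariance $\int\partial_yG(y,x)\,\partial_yG(y,x')\,\mu(y)\,dy$ at $x,x'\in\T$, where $G$ is the Green kernel defined by $L^{-1}\bar g=\int G(\cdot,x)g(x)\,dx$.
\end{theorem}

This contains Theorems 5 and 6 of \cite{NR}, which cover $d\le3$.

\section{Proofs of Theorems \ref{thmL2}--\ref{thmclt}}

The choice of $J$ gives
\begin{equation}\label{scales}
\sqrt T\simeq2^{J(a+d/2)},\qquad\sqrt{N/T}\simeq2^{-Ja}\lesssim\eps_T\simeq2^{-J(a\wedge s)},\qquad N/\sqrt T\simeq2^{-J(a-d/2)}\to0 .
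\end{equation}

\subsection{The normal equations}

Let $\hat\mu(f)=T^{-1}\int_0^Tf(X_t)\,dt$. Define symmetric operators on $V_J$ by
\[
\ip{\Gamma f}g=\mu(fg),\qquad\ip{\hat\Gamma f}g=\hat\mu(fg),\qquad
\Lambda=\frac1T\sum_{l\le J}2^{l(2\alpha+d)}\pi_l,\qquad A=\hat\Gamma+\Lambda .
\]
The map $Qf=\Gamma^{-1}P_J(\mu f)$ is the orthogonal projection of $L^2(\mu)$ onto $V_J$. Put $h=b_0-Qb_0$, so that
\begin{equation}\label{orth}
\mu(h\cdot f)=0\qquad(f\in V_J^d).
\end{equation}
Define random elements $Z$ and $R$ of $V_J^d$ by
\[
\ip Zf=\frac1{\sqrt T}\int_0^Tf(X_t)\cdot dW_t,\qquad\ip Rf=\hat\mu(h\cdot f)=(\hat\mu-\mu)(h\cdot f).
\]
The quadratic part of the exponent in \eqref{post} is $-\frac T2\ip{Ab}b$. So the posterior covariance is $(TA)^{-1}$, and for $f\in V_J^d$ the mean satisfies
\[
\ip{A\hat b_T}f=\frac1T\int_0^Tf(X_t)\cdot dX_t=\ip{\hat\Gamma Qb_0+R+T^{-1/2}Z}f .
\]
Since $\hat\Gamma=A-\Lambda$, we obtain
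\begin{align}
\xi&:=\sqrt T(b-\hat b_T)\sim N(0,A^{-1})\quad\text{given }X^T,\label{fluct}\\
\hat b_T-b_0&=A^{-1}\big(T^{-1/2}Z+R-\Lambda Qb_0\big)-h.\label{normal}
\end{align}
It remains to bound the terms in these two identities.

\subsection{The precision operator and the bias}

The next lemma is the only information about $\hat\mu$ that we use.

\begin{lemma}\label{var}
If finitely many measurable functions $f_i$ on $\T^d$ satisfy $\sum_i|f_i|\le M$ everywhere, then $E\sum_i|(\hat\mu-\mu)(f_i)|^2\lesssim M^2/T$.
\end{lemma}

\begin{proof}
Let $\bar f_i=f_i-\mu(f_i)$, so that $\sum_i|\bar f_i|\le2M$. For $t\le t'$, the Markov property at time $t$ and \eqref{mix} give
\[
\sum_i\big|E\bar f_i(X_t)\bar f_i(X_{t'})\big|\le CMe^{-c(t'-t)}\,E\sum_i|\bar f_i(X_t)|\le2CM^2e^{-c(t'-t)} .
\]
Integrate over $0\le t\le t'\le T$ and multiply by $2/T^2$.
\end{proof}

Write $\|\cdot\|_{p\to p}$ for the operator norm on $(V_J,\|\cdot\|_p)$.

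\begin{lemma}\label{prec}
For $p\in\{2,\infty\}$ we have $\|\Gamma^{-1}\|_{p\to p}\lesssim1$ and $\|\hat\Gamma-\Gamma\|_{p\to p}=O_P(N/\sqrt T)$. If $\alpha<a$, then also
\[
\|A^{-1}-\Gamma^{-1}\|_{p\to p}=O_P(\delta_T),\qquad\delta_T=2^{-J(a-d/2)}+2^{-2J(a-\alpha)}\to0 .
\]
\end{lemma}

\begin{proof}
Identify operators with their matrices in the basis $(\varphi_i)$. Call $B$ banded if $B_{ij}=0$ whenever $I_i\cap I_j=\emptyset$. A banded matrix has a bounded number of nonzero entries in each row and column. Hence
\[
\|B\|_{p\to p}\lesssim\max_{i,j}|B_{ij}|,
\]
by Cauchy--Schwarz for $p=2$ and by \eqref{local} for $p=\infty$.

The matrix $\hat\Gamma-\Gamma$ is banded, with entries $(\hat\mu-\mu)(\varphi_i\varphi_j)$. Since $\sum_{i,j}|\varphi_i\varphi_j|\lesssim N$, Lemma \ref{var} shows that the largest of them is $O_P(N/\sqrt T)$.

Choose $x_i\in I_i$ and let $D=\mathrm{diag}(\mu(x_i))$. Then $\|D^{-1}\|_{p\to p}\lesssim1$. The matrix $\Gamma-D$ is banded, and because $\mu$ is Lipschitz,
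\[
|(\Gamma-D)_{ij}|=\Big|\int(\mu-\mu(x_i))\varphi_i\varphi_j\Big|\lesssim2^{-J}.
\]
In any operator norm the Neumann series gives
\begin{equation}\label{neumann}
\|(B+B')^{-1}-B^{-1}\|\le2\|B^{-1}\|^2\|B'\|\qquad\text{if }\|B^{-1}\|\|B'\|\le\tfrac12 .
\end{equation}
Taking $B=D$ and $B'=\Gamma-D$ yields $\|\Gamma^{-1}\|_{p\to p}\lesssim1$. Finally,
\[
\|\Lambda\|_{p\to p}\lesssim T^{-1}\sum_{l\le J}2^{l(2\alpha+d)}\lesssim2^{-2J(a-\alpha)},
\]
so the last claim is \eqref{neumann} with $B=\Gamma$ and $B'=\hat\Gamma-\Gamma+\Lambda$.
\end{proof}

The lemma has two immediate consequences. First, the event $\Omega_T=\{\|\hat\Gamma-\Gamma\|_{2\to2}\le\frac12\min\mu\}$ has probability tending to one. As quadratic forms, $\min\mu\le\Gamma\le\max\mu$ and $A\ge\hat\Gamma$. So, even if $\alpha=a$,
\begin{equation}\label{event}
\|\hat\Gamma\|_{2\to2}+\|A^{-1}\|_{2\to2}\lesssim1\quad\text{on }\Omega_T .
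\end{equation}
Second, $Q$ is bounded on $L^\infty$ uniformly in $J$. As $f-Qf=(I-Q)(f-P_Jf)$, \eqref{jackson} gives
\begin{equation}\label{Qapprox}
\|f-Qf\|_\infty\lesssim2^{-Jt}\|f\|_{C^t}\qquad(0<t<S).
\end{equation}

\begin{lemma}\label{bias}
We have
\[
\|h\|_\infty\lesssim\eps_T,\qquad\|R\|_2=O_P\big(\eps_T\sqrt{N/T}\big),\qquad
\|\Lambda Qb_0\|_\infty\lesssim\frac1T\sum_{l\le J}2^{l(2\alpha+d-a\wedge s)}\lesssim\eps_T .
\]
In particular $\|R\|_\infty=o_P(\eps_T)$.
\end{lemma}

\begin{proof}
The first bound is \eqref{Qapprox} with $t=a\wedge s$. The second is Lemma \ref{var} for the functions $h_j\varphi_i$, where $h=(h_1,\dots,h_d)$, with $M\lesssim\eps_T\sqrt N$. For the third, note that for $l\le J$
\[
\|\pi_lQb_0\|_\infty\le\|\pi_lb_0\|_\infty+\|\pi_lh\|_\infty\lesssim2^{-l(a\wedge s)} .
\]
Sum over $l$, and use $\alpha\le a$ and $T\simeq2^{J(2a+d)}$. The bound on $\|R\|_\infty$ follows from \eqref{local} and $N/\sqrt T\to0$.
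\end{proof}

\subsection{Subgaussian vectors}

One lemma handles both $\xi$ and $Z$. It suffices to treat $d/2<\rho\le d$, since for larger $\rho$ the restriction map $(B^d_{1\infty})^*\to(B^\rho_{1\infty})^*$ is bounded and linear. Write $\|\cdot\|_*$ and $\beta$ for the norm and the bounded Lipschitz distance of $(B^\rho_{1\infty})^*$. By Parseval's identity and \eqref{jackson},
\begin{equation}\label{dual}
\|y\|_*\lesssim\sum_l2^{-l(\rho-d/2)}\max_k|\ip y{\Phi_{l,k}}|\lesssim\|y\|_2\qquad(y\in L^2).
\end{equation}

\begin{lemma}\label{subg}
Let $Y_T$ be random elements of $V_J^d$ such that, for some constant $\kappa$,
\begin{equation}\label{mgf}
Ee^{\ip{Y_T}f}\le2e^{\kappa\|f\|_2^2}\qquad(f\in V_J^d).
\end{equation}
\begin{enumerate}
\item[(i)] $E\|Y_T\|_2\lesssim\sqrt N$ and $E\|Y_T\|_\infty\lesssim\sqrt{N\log N}$.
\item[(ii)] If also $\ip{Y_T}f\to^dN(0,\ip f{f/\mu})$ for each fixed $f\in\bigcup_mV_m^d$, then $\beta(\mathcal L(Y_T),\mathcal N_{b_0})\to0$.
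\end{enumerate}
\end{lemma}

\begin{proof}
For unit vectors $f_1,\dots,f_n\in V_J^d$ and $\lambda=\sqrt{\log4n}$, Jensen's inequality gives
\begin{equation}\label{max}
E\max_i|\ip{Y_T}{f_i}|\le\lambda^{-1}\log\big(4ne^{\kappa\lambda^2}\big)=(1+\kappa)\sqrt{\log4n}.
\end{equation}
Together with \eqref{local} this bounds $E\|Y_T\|_\infty$. Since $x^2\le e^x+e^{-x}$, each coefficient of $Y_T$ has second moment at most $4e^\kappa$. This bounds $E\|Y_T\|_2$ and proves (i).

By \eqref{dual} and \eqref{max}, for $m\ge0$,
\[
E\|Y_T-P_mY_T\|_*\lesssim\eta_m:=\sum_{l>m}2^{-l(\rho-d/2)}\sqrt l,
\]
and $\eta_m\to0$. Let $\W_m\in V_m^d$ represent the restriction of $\W$ to $V_m^d$. It satisfies \eqref{mgf} on $V_m^d$, uniformly in $m$, so in the same way $\sum_{l>m}E\|\W_l-\W_{l-1}\|_*\lesssim\eta_m$. Thus $\W_m$ converges almost surely in the closure of $L^2$ in $(B^\rho_{1\infty})^*$, a separable Banach space. The limit is a version of $\W$, because $P_m\psi\to\psi$ in $L^2$ for every $\psi\in B^\rho_{1\infty}$. Its law is the tight measure $\mathcal N_{b_0}$. Now
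\[
\beta(\mathcal L(Y_T),\mathcal N_{b_0})\le\beta(\mathcal L(P_mY_T),\mathcal L(\W_m))+C\eta_m .
\]
For fixed $m$ the first term on the right tends to zero by the Cram\'er--Wold device. Letting $m\to\infty$ proves (ii).
\end{proof}

On $\Omega_T$, the conditional law of $\xi$ satisfies \eqref{mgf}, by \eqref{fluct} and \eqref{event}. Next, $\ip Zf$ is the terminal value of a continuous martingale whose quadratic variation $\ip{\hat\Gamma f}f$ is at most $\|f\|_\infty^2$. Its stochastic exponentials are therefore martingales:
\begin{equation}\label{expmart}
E\exp\Big(z\ip Zf-\frac{z^2}2\ip{\hat\Gamma f}f\Big)=1\qquad(z\in\mathbb C).
\end{equation}
Taking $z=1$ and using \eqref{event} gives $E[1_{\Omega_T}e^{\ip Zf}]\le e^{\kappa\|f\|_2^2}$. So $1_{\Omega_T}Z$ satisfies \eqref{mgf}. The same holds for $1_{\Omega_T}\Gamma^{-1}Z$, as $\Gamma^{-1}$ is deterministic, symmetric and bounded.

\subsection{Proof of Theorems \ref{thmL2} and \ref{thmsup}}

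The first inequality in each theorem is Jensen's. By \eqref{fluct} and \eqref{normal},
\[
E^\Pi\big[\|b-b_0\|_p\,\big|\,X^T\big]\le\frac{E^\Pi[\|\xi\|_p\,|\,X^T]}{\sqrt T}
+\|A^{-1}\|_{p\to p}\Big(\frac{\|Z\|_p}{\sqrt T}+\|R\|_\infty+\|\Lambda Qb_0\|_\infty\Big)+\|h\|_\infty .
\]
Here $\|A^{-1}\|_{p\to p}=O_P(1)$, by \eqref{event} if $p=2$, and by Lemma \ref{prec} if $p=\infty$ and $\alpha<a$. The norms of $R$, $\Lambda Qb_0$ and $h$ are $O_P(\eps_T)$ by Lemma \ref{bias}. By Lemma \ref{subg}(i), the terms in $\xi$ and $Z$ are $O_P(\sqrt{N/T})$ for $p=2$ and $O_P(\sqrt{N\log N/T})$ for $p=\infty$. Both theorems follow from \eqref{scales}.\qed

\subsection{Proof of Theorems \ref{thmbvm} and \ref{thmclt}}

Let $f\in\bigcup_mV_m^d$. Then $f\in V_J^d$ for large $J$, and $f/\mu\in C^1$. So \eqref{Qapprox} gives
\begin{equation}\label{riesz}
\Gamma^{-1}f=Q(f/\mu)\to f/\mu\quad\text{uniformly on }\T^d .
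\end{equation}

\begin{proof}[Proof of Theorem \ref{thmbvm}]
By Lemma \ref{prec}, every sequence $T_n\to\infty$ has a subsequence along which $\|A^{-1}-\Gamma^{-1}\|_{2\to2}\to0$ almost surely. Fix a path of $X$ for which this holds. Along the subsequence the laws $N(0,A^{-1})$ satisfy \eqref{mgf}, and $\ip{A^{-1}f}f\to\ip f{f/\mu}$ for all $f\in\bigcup_mV_m^d$ by \eqref{riesz}. Lemma \ref{subg}(ii) shows that these laws converge to $\mathcal N_{b_0}$. As $(T_n)$ was arbitrary, convergence in probability follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmclt}]
Now $\eps_T\simeq2^{-Ja}$. By \eqref{normal},
\begin{equation}\label{expansion}
\sqrt T(\hat b_T-b_0)=\Gamma^{-1}Z+(A^{-1}-\Gamma^{-1})Z+\sqrt TA^{-1}(R-\Lambda Qb_0)-\sqrt Th .
\end{equation}
Lemmas \ref{prec}, \ref{bias} and \ref{subg}(i) give
\begin{align*}
\|(A^{-1}-\Gamma^{-1})Z\|_2&=O_P(\delta_T\sqrt N)=O_P\big(2^{-J(a-d)}+2^{-2J(a-\alpha-d/4)}\big),\\
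\sqrt T\|R\|_2&=O_P(\eps_T\sqrt N)=O_P\big(2^{-J(a-d/2)}\big),\\
\sqrt T\|\Lambda Qb_0\|_2&\lesssim2^{-J(a+d/2)}\sum_{l\le J}2^{l(2\alpha+d-a)} .
\end{align*}
All three tend to zero, the last because $2\alpha+d-a<a+d/2$. By \eqref{event} and \eqref{dual}, the two middle terms of \eqref{expansion} are $o_P(1)$ in $\|\cdot\|_*$.

For the last term, let $\psi\in B^\rho_{1\infty}$. Since $1/\mu\in C^s$ and $\rho\le d<s$, we obtain from \eqref{orth}, \eqref{jackson} and \eqref{mult} that
\[
|\ip h\psi|=\big|\ip{\mu h}{(I-P_J)(\psi/\mu)}\big|\le\|\mu h\|_\infty\|(I-P_J)(\psi/\mu)\|_1\lesssim2^{-J(a+\rho)}\|\psi\|_{B^\rho_{1\infty}} .
\]
Hence $\sqrt T\|h\|_*\lesssim2^{-J(\rho-d/2)}\to0$.

It remains to treat $\Gamma^{-1}Z$. Fix $f\in\bigcup_mV_m^d$. By \eqref{riesz} and Lemma \ref{var}, the variables $v_T=\hat\mu(|\Gamma^{-1}f|^2)$ are uniformly bounded and converge in probability to $v=\mu(|f/\mu|^2)=\ip f{f/\mu}$. Applying \eqref{expmart} to $\Gamma^{-1}f$ with $z=i\theta$, $\theta\in\R$, gives
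\[
E\exp\big(i\theta\ip{\Gamma^{-1}Z}f+\theta^2v_T/2\big)=1 .
\]
By bounded convergence, $E\exp(i\theta\ip{\Gamma^{-1}Z}f)\to e^{-\theta^2v/2}$. Since $P(\Omega_T)\to1$, Lemma \ref{subg}(ii) applies to $1_{\Omega_T}\Gamma^{-1}Z$ and shows that $\Gamma^{-1}Z\to^d\mathcal N_{b_0}$.
\end{proof}

\section{Proof for Section \ref{secinv}}\label{proofinv}

For $d\ge2$ let $\B=B^r_{1\infty}\cap L^2$, with the sum of the two norms, so that $F=\B^*$. For $d=1$ let $\B$ be $L^2$ equipped with the $L^1$-norm, so that $F=C(\T)$ is a closed subspace of $\B^*=L^\infty$. Put
\[
\K g=\mu\nabla L^{-1}\bar g .
\]
By Lemma \ref{poisson} below, $\K$ is bounded on $L^2$, and bounded from $\B$ to $B^\rho_{1\infty}$ for some $\rho\in(d/2,d]$. Let $\K^*:(B^\rho_{1\infty})^*\to\B^*$ be its adjoint. Then $\K^*\W$ has the covariance of $\M$, and its law is the required tight measure $\mathcal N_\mu$.

Let $b\in C^1$, $g\in L^2$ and $u=L^{-1}\bar g$. Since $\mu_b(L_bu)=0$, we have the exact identity
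\begin{equation}\label{perturb}
\ip{\mu_b-\mu}g=\mu_b(Lu)=-\mu_b\big((b-b_0)\cdot\nabla u\big)=-\ip{(b-b_0)\mu_b/\mu}{\K g}.
\end{equation}
Taking the supremum over $\|g\|_2\le1$ gives $\|\mu_b-\mu\|_2\lesssim\|b-b_0\|_\infty(1+\|\mu_b-\mu\|_2)$. So $\|\mu_b-\mu\|_2\lesssim\|b-b_0\|_\infty$ whenever $\|b-b_0\|_\infty$ is small enough. For such $b$, \eqref{perturb} and \eqref{dual} yield
\begin{equation}\label{delta}
\|\mu_b-\mu+\K^*(b-b_0)\|_{\B^*}\lesssim\|(b-b_0)(\mu_b-\mu)/\mu\|_2\lesssim\|b-b_0\|_\infty^2 .
\end{equation}

Apply \eqref{delta} to $\hat b_T$ and to a posterior draw $b$. By Theorem \ref{thmsup}, both are within $\eps_T\log T$ of $b_0$ in supremum norm, with probability tending to one under the joint law of $(X^T,b)$. Also $\sqrt T(\eps_T\log T)^2\to0$, since $s\ge a>d/2$. Hence, up to errors that tend to zero in $\B^*$ in probability,
\[
\sqrt T(\mu_b-\mu_{\hat b_T})=-\K^*\xi,\qquad\sqrt T(\mu_{\hat b_T}-\mu)=-\K^*\sqrt T(\hat b_T-b_0).
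\]
The map $\K^*$ is Lipschitz and $\mathcal N_\mu$ is symmetric. Theorems \ref{thmbvm} and \ref{thmclt} therefore give both limits in $\B^*$.

For $d=1$ the left-hand sides lie in the closed subspace $C(\T)$. So $\mathcal N_\mu$ is carried by $C(\T)$, and the limits hold there. To find the covariance at $x,x'$, take for $g,g'$ in the covariance of $\M$ probability densities whose supports shrink to $x,x'$. By \eqref{ode} below, $\partial_yG$ is bounded and continuous off the diagonal, so dominated convergence gives the stated formula. This proves Theorem \ref{thminv}.\qed

\section{Appendix: classical facts on the generator}

We use the following facts from \cite[Chapter 3]{ST}. For periodic distributions $u$, $t\in\R$ and $p\in\{1,\infty\}$,
\begin{equation}\label{lift}
\|\nabla u\|_{B^t_{p\infty}}\lesssim\|u\|_{B^{t+1}_{p\infty}},\qquad
\Big\|u-\int u\Big\|_{B^{t+2}_{p\infty}}\lesssim\|\Delta u\|_{B^t_{p\infty}} .
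\end{equation}
Moreover $L^\infty\subset B^0_{\infty\infty}$, $B^{s+1}_{\infty\infty}\subset C^s$, $H^2\subset B^2_{1\infty}$ and $W^{1,1}\subset B^1_{1\infty}$.

\begin{proof}[Proof of Proposition \ref{ergodic}]
For bounded $b$, Aronson's estimates \cite{Ar} state that the time-one transition density of \eqref{sde} on $\R^d$ lies between $C^{-1}e^{-C|x-y|^2}$ and $Ce^{-|x-y|^2/C}$, for some $C$. Summing over integer translates, the time-one density on $\T^d$ lies between constants $c_1\in(0,1)$ and $C_1$. This is Doeblin's condition: each unit of time contracts the total variation distance between two laws by the factor $1-c_1$. It gives a unique invariant probability measure and \eqref{mix}. By invariance, $c_1\le\mu_b\le C_1$.

It\^o's formula gives $\mu_b(L_bu)=0$ for smooth $u$, and hence for $u\in H^2$. In other words, $\Delta\mu_b=2\,\mathrm{div}(b\mu_b)$. Since $b\mu_b\in L^\infty$, \eqref{lift} gives $\mu_b\in B^1_{\infty\infty}$. If $\mu_b\in B^t_{\infty\infty}$ with $0<t\le s$, then \eqref{mult} and \eqref{lift} give $\mu_b\in B^{t+1}_{\infty\infty}$. After finitely many steps, $\mu_b\in B^{s+1}_{\infty\infty}\subset C^s$.
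\end{proof}

The last lemma is needed only for Theorem \ref{thminv}, and uses the notation of Section \ref{proofinv}.

\begin{lemma}\label{poisson}
The operator $L$ is an isomorphism from $\{u\in H^2:\int u=0\}$ onto $\{g\in L^2:\mu(g)=0\}$. In particular $\K$ is bounded on $L^2$. If $s>d$, then $\|\K g\|_{B^\rho_{1\infty}}\lesssim\|g\|_\B$ for some $\rho\in(d/2,d]$.
\end{lemma}

\begin{proof}
The map $L:H^2\to L^2$ is a compact perturbation of the isomorphism $\frac12\Delta-I$, so it is Fredholm of index zero. From $\mu(L(u^2))=0$ we get $\mu(|\nabla u|^2)=-2\mu(uLu)$, first for smooth $u$ and then on $H^2$. So the kernel of $L$ consists of the constants, and its range has codimension one. The range is contained in $\{\mu(g)=0\}$ and therefore equals it. The open mapping theorem gives the first claim.

Let $u=L^{-1}\bar g$, so that $\Delta u=2\bar g-2b_0\cdot\nabla u$. Suppose $d\ge2$. Decreasing $r$ weakens the norm of $\B$, so we may assume $r\le d-1$. By \eqref{lift} and \eqref{mult},
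\[
\|u\|_{B^{t+2}_{1\infty}}\lesssim\|g\|_\B+\|u\|_{B^{t+1}_{1\infty}}\qquad(0<t\le r).
\]
Starting from $\|u\|_{B^2_{1\infty}}\lesssim\|u\|_{H^2}\lesssim\|g\|_2$, finitely many steps give $\|u\|_{B^{r+2}_{1\infty}}\lesssim\|g\|_\B$. As $\mu\in C^s$, the claim follows from \eqref{mult} with $\rho=r+1$.

If $d=1$, put $B(y)=2\int_0^yb_0$. Integrating the equation gives
\begin{equation}\label{ode}
u'(y)=e^{-B(y)}\Big(u'(0)+2\int_0^ye^{B(x)}\bar g(x)\,dx\Big),\qquad0\le y\le1,
\end{equation}
where $u'(0)$ is determined by $\int_0^1u'=0$. Hence $\|u'\|_\infty\lesssim\|g\|_1$, and the equation then gives $\|u''\|_1\lesssim\|g\|_1$. So $\|\mu u'\|_{W^{1,1}}\lesssim\|g\|_1$, and the claim holds with $\rho=1$.
\end{proof}

\end{document}
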